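# Models of traceable regressions and their limits

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** *We determine how rich a parametric model can be if all its members are traceable regressions and if it is closed under removing edges by Markov combination. The results concern smooth, finite-dimensional models that do not split into independent groups of variables. They hold near mutual independence, for fixed univariate margins. With three or more variables, every edge carries 1, 2 or 4 parameters. With four variables, all proper margins are built from Gaussian and symmetric binary distributions, apart from noise added to single variables. With five or more, only the Gaussian ones remain. Examples show that the thresholds four and five are exact. For five or more discrete variables with m levels, infinitely differentiable models with the same edge parameters and first-order form can be closed up to an error of order 2m in the strength of dependence, and of no higher order.*

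## 1 Introduction and motivation

**Traceable regressions.** Wermuth (2012) identified three properties under which pathways of dependence may be followed in a regression graph: composition, intersection and singleton transitivity. She argued that they constrain a distribution only mildly, and that they carry the behaviour of Gaussian regressions over to variables of essentially any type. She suggested that violations of singleton transitivity, such as the one of Birch (1963), are avoided by a sufficiently rich parametrization.

**From distributions to models.** The Gaussian model has two features that make it convenient for tracing paths. All its members are traceable. Also, one may remove edges while keeping the margins that do not involve them, and the result is again Gaussian. We call a model with the second feature *closed*, and ask how far one can move away from Gaussian distributions while keeping both.

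We consider smooth models that do not split into independent groups, near mutual independence and for fixed univariate margins. For these, the answer depends on the number $d$ of variables.

- For $d\ge3$, every edge has the same number of parameters, and this number is 1, 2 or 4. For $d=3$, all three values occur with discrete variables (Proposition 1 and Example III).
- For $d=4$, there is exactly one non-Gaussian building block for the proper margins, the symmetric Ising model. It requires one parameter per edge (Proposition 2).
- For $d\ge5$, all proper margins are real, complex or quaternion Gaussian, up to noise in single variables (Proposition 2).

Thus discrete models end at four variables. Proposition 3 measures by how much they fail from five variables on. Among infinitely differentiable models of the form found in Proposition 1, with $m$ levels per variable and dependences of size $\varepsilon$, the best attainable order of the error in removing edges is $\varepsilon^{2m}$.

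**Earlier work.** The three properties were studied as axioms by Lněnička and Matúš (2007) and related to faithfulness by Sadeghi (2017). Sufficient conditions are given by Fallat et al. (2017) and, for composition and intersection, surveyed by Boege (2025). The latter also reports an observation of Chen that the axioms hold for polarities in Desarguesian projective geometries. Marchetti and Wermuth (2016) show how closely symmetric binary variables can mimic Gaussian ones. Our results go in the converse direction.

Markov combination is due to Dawid and Lauritzen (1993). Real, complex and quaternion covariance structures arise in Andersson (1975) and Jensen (1988), where Gaussian distributions are assumed from the start.

The closest characterizations known to us start from linear regressions and prescribed conditional variances; see Bryc and Plucińska (1985) and Bryc (1995, 2001). We borrow from this work the tail estimate in Lemma 4 and the moment recursion in Lemma 8. Here, neither numerical scores nor linear regressions are assumed in Propositions 1 and 2. Both are derived.

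**Structure of the paper.** Section 2 gives definitions and Section 3 examples. Section 4 bounds the number of parameters. Section 5 classifies the models in four or more variables. Section 6 treats approximate closure, and Section 7 discusses the scope of the results.

## 2 Definitions and terminology

**Densities and independences.** Let $N=\{1,\dots,d\}$ with $d\ge3$. Each variable $Y_i$ takes values in a standard Borel space carrying a probability measure $\mu_i$. Densities are relative to $\mu=\bigotimes\mu_i$, and $f_a$ is the marginal density of $Y_a$. We write $\perp$ for independence and often omit union signs.

Let $L_i$ be the functions of mean zero in $L^2(\mu_i)$. Let $Q_a$ be the orthogonal projection of $L^2(\mu)$ onto the interaction space $\bigotimes_{i\in a}L_i$. The $Q_a$ sum to the identity.

A distribution is ***traceable*** if it satisfies

- composition: $a\perp b|e$ and $a\perp c|e$ imply $a\perp bc|e$,
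- intersection: $a\perp b|ce$ and $a\perp c|be$ imply $a\perp bc|e$,
- singleton transitivity: $i\perp k|e$ and $i\perp k|he$ imply $i\perp h|e$ or $k\perp h|e$.

Our necessary conditions use only two consequences of these:

**(T1)** if all pairs are marginally independent, then the variables are mutually independent;

**(T2)** $i\perp k$ and $i\perp k|h$ imply $i\perp h$ or $k\perp h$.

**Removing edges.** For $a,b\subseteq N$, the ***Markov combination*** of the margins $f_a$ and $f_b$ is
$$f^{a,b}=\frac{f_af_b}{f_{a\cap b}}\prod_{j\notin a\cup b}f_j, \tag{1}$$
with $0/0=0$. It keeps both margins and removes all edges that lie in neither set. The triangle inequality gives $\|f^{a,b}-1\|_1\le(d+3)\|f-1\|_1$.

**Definition 1. Smooth, closed and connected models.** A set of densities containing 1 is a *smooth model* if some $L^1$-neighbourhood of 1 in it is the homeomorphic image of an open subset of some $\mathbb R^p$, under a map that is continuously differentiable into $L^2(\mu)$ and has an injective derivative. A member is *standardized* if its univariate margins are the $\mu_i$. The model is *closed* if it contains all $f^{a,b}$ for every member $f$ near 1. It is *connected* if there is no split $N=(a,b)$ with $a\perp b$ for all standardized members near 1.

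All statements about members refer to a sufficiently small neighbourhood of 1.

**Scores.** A ***scalar algebra*** is an algebra $D$ of real $q\times q$ matrices that contains $I$, is closed under transposition, and has all its nonzero elements invertible. By the theorem of Frobenius, a finite-dimensional associative real division algebra is isomorphic to the reals, the complex numbers or the quaternions. Hence $r=\dim D$ is 1, 2 or 4.

A symmetric element of $D$ has a real eigenvalue and is therefore a multiple of $I$. In particular, $t^Tt=|t|^2I$ defines a norm on $D$.

**Definition 2. Score models.** A smooth model of standardized densities $f_\theta$, with $f_0=1$, is a *score model* if there are a scalar algebra $D$ and scores $X_i=x_i(Y_i)\in\mathbb R^q$, with mean zero and covariance matrix $I$, such that

1. the free parameters are $\theta_{ik}=\theta_{ki}^T\in D$, one for each pair;
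2. each margin $f_a$ depends only on $\theta_a$, the parameters of the pairs within $a$;
3. $f_{ik}=1+x_i^T\theta_{ik}x_k+o(|\theta_{ik}|)$ in $L^2(\mu)$.

Let $\Theta$ have blocks $\theta_{ik}$, with $\theta_{ii}=I$. The partial covariances $\theta_{ik|c}=\theta_{ik}-\Theta_{ic}\Theta_{cc}^{-1}\Theta_{ck}$ lie in $D$. We say that *regressions are linear* if
$$E(X_i|Y_c)=\hat X_{i|c}:=\Theta_{ic}\Theta_{cc}^{-1}X_c\qquad(i\notin c,\ |c|\le d-2). \tag{2}$$
In that case $f^{a,b}$ has the covariances
$$\theta'_{ik}=\Theta_{ic}\Theta_{cc}^{-1}\Theta_{ck}\qquad(i\in a\setminus b,\ k\in b\setminus a,\ c=a\cap b). \tag{3}$$

**Lemma 1. A sufficient condition for tracing.** *Suppose that in a closed model of standardized densities the covariances $\theta_{ik}$ of the scores lie in a scalar algebra, that $\theta_a$ determines $f_a$, and that (2) holds. Then $i\perp k|c$ if and only if $\theta_{ik|c}=0$, and all members are traceable.*

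*Proof.* The independence says that $f$ and $f^{ic,kc}$ have the same margin on $ikc$. By (3), this means $\theta_{ik|c}=0$.

Pairwise statements determine all others (Studený, 2005, Lemma 2.2). So the independences are those of jointly Gaussian vectors with covariance matrix $\Theta$, and these satisfy composition and intersection. Singleton transitivity follows from
$$\theta_{ik|hc}=\theta_{ik|c}-\theta_{ih|c}\theta_{hh|c}^{-1}\theta_{hk|c},$$
since $D$ has no zero divisors. ∎

## 3 Examples of closed models

**Example I: real, complex and quaternion Gaussian scores.** Let $D$ be any scalar algebra and let each $X_i$ be standard Gaussian under $\mu_i$. Let $G_\theta$ be the ratio of the centred Gaussian densities with covariance matrices $\Theta$ and $I$, evaluated at the scores. This score model is closed, and it is traceable by Lemma 1. Given the scores, the variables are independent with distributions free of $\theta$, so the remainder of $Y_i$ is noise.

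**Example II: four symmetric binary variables.** For $d=4$ and $x_i=\pm1$, take the densities proportional to $\exp\sum_{i<k}\beta_{ik}x_ix_k$. Near independence, the six correlations $\theta_{ik}$ may serve as parameters.

By symmetry, a margin on at most three variables is $1+\sum\theta_{ik}x_ix_k$. Its logarithm is an even function and so has only two-factor terms. Hence the model is closed. An odd function of two binary variables is linear, so (2) holds and the model is traceable.

**Reference models.** A ***reference model*** $G_\theta$ is either a model of Example I or, only for $d=4$ and $r=1$, a product of the following kind. The $q$ coordinates of the scores form $q$ independent quadruples with a common correlation matrix, and each quadruple is Gaussian or as in Example II. These products are closed because (3) is the same for all coordinates.

We write $E_0$ for expectation in a reference model. Polynomials are always reduced by $x^2=1$ in binary coordinates. We need two properties.

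**(R1)** For $|c|\le d-2$ and a monomial $g$, the regression $E_0\{g(X_i)|X_c\}$ equals $g(\hat X_{i|c})$ plus a polynomial of lower degree in $\hat X_{i|c}$. Indeed, given $X_c$, the coordinates of $X_i$ are independent, and each is binary or Gaussian with constant variance.

**(R2)** At $\theta_{ik}=\rho I$, we have $\mu\{|G_{ik}-1|>1/4\}=O(\rho^n)$ for every $n$. Indeed, $|\log G_{ik}|$ is at most a constant times $\rho(1+|x_i|^2+|x_k|^2)$.

**Example III: three variables with arbitrary bounded scores.** Let $d=3$, let $D$ be any scalar algebra, and let the $X_i$ be any bounded scores. For $\{i,h,k\}=N$, put $b_{ih}=(\theta_{ih}-\theta_{ik}\theta_{kh})/(1-|\theta_{hk}|^2)$. Define
$$f_\theta=1+\sum_{i<k}\left\{x_i^T\theta_{ik}x_k+x_i^Tb_{ih}(x_hx_h^T-I)b_{kh}^Tx_k\right\}.$$
This is positive for small $\theta$. Its bivariate margins are $1+x_i^T\theta_{ik}x_k$, so (2) holds.

If $\theta_{13}=\theta_{12}\theta_{23}$, then $b_{13}=b_{31}=0$, $b_{12}=\theta_{12}$ and $b_{32}=\theta_{32}$. Hence $f_\theta=f_{12}f_{23}$. By symmetry the model is closed, and by Lemma 1 it is traceable.

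Let $D$ act on itself, so that $q=r$, and put the scores on the vertices of a regular simplex. This gives 1, 2 and 4 parameters per edge with 2, 3 and 5 levels per variable.

**Example IV: violating one of the two properties.** For any $d$, the model of all positive binary tables is closed and satisfies (T2); see Simpson (1951). It violates (T1).

Next let $Y_i=(z_{ik})_{k\ne i}$ have independent uniform components $\pm1$, and take $f_\theta=\prod_{i<k}(1+\theta_{ik}z_{ik}z_{ki})$. This model is closed and satisfies (T1). It violates (T2) when $\theta_{13}=0\neq\theta_{12}\theta_{23}$. So neither property can be omitted below.

## 4 Parameters attached to edges

**Lemma 2. Parameters for pairs.** *In a closed smooth model satisfying (T1), the standardized members form a closed smooth model. It has free parameters $\theta_{ik}$ in finite-dimensional spaces $T_{ik}\subseteq L_i\otimes L_k$, and $f_a$ depends only on $\theta_a$. The parameter $\theta_{ik}$ is the orthogonal projection of $f_{ik}-1$ onto $T_{ik}$, and $f_{ik}=1+\theta_{ik}+o(\|\theta_{ik}\|)$.*

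*Proof.* Let $T$ be the tangent space at 1 and $\pi$ the orthogonal projection onto it. By the inverse function theorem, we may use $\theta=\pi(f-1)$ as parameter. Then $f_\theta=1+\theta+o(\|\theta\|)$.

The map $f\mapsto\prod f_j$ preserves the model and has derivative $Q=\sum_jQ_j$ at 1. So $QT\subseteq T$, and $Q$ commutes with $\pi$. If $f_\theta$ is standardized, then $Q\theta=0$.

Conversely, let $Q\theta=0$ and put $w=Q(f_\theta-1)$, so that $\pi w=0$. The member $g=\prod f_j=1+w+O(\|w\|^2)$ has parameter $O(\|w\|^2)$. Hence $\|w\|\le\|g-1\|=O(\|w\|^2)$, and $w=0$ for small $\theta$. The standardized members thus correspond to a linear subspace of $T$, and (1) preserves them. We restrict the model, $T$ and $\pi$ to them.

Now $f^{a,a}=f_a$. So the orthogonal projections $f\mapsto f_a$ preserve the model and $T$, and they commute with $\pi$. It follows that $T=\bigoplus_aQ_aT$, and that $f_a$ has parameter $\sum_{b\subseteq a}Q_b\theta$.

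If $\theta\in Q_aT$ with $|a|\ge3$, then all bivariate margins of $f_\theta$ equal 1, and (T1) gives $\theta=0$. Only the spaces $T_{ik}=Q_{ik}T$ remain. ∎

From now on, members are standardized. By Lemma 2 and closure, we may ***attach*** a node $l\notin a$ to a node $i\in a$ with any small parameter $\theta_{il}$. This means passing from $f_a$ to the member $f_af_{il}$.

We regard elements of $L_i\otimes L_k$ as Hilbert–Schmidt operators from $L_k$ to $L_i$, so that $T_{ki}=T_{ik}^*$. The operator $A_{ik}(\theta_{ik})=f_{ik}-1$ maps $g(Y_k)$ to $E\{g(Y_k)|Y_i\}$.

**Lemma 3. Products along paths.** *Assume also (T2), and let $i,h,k$ be distinct. For small $s\in T_{ih}$ and $t\in T_{hk}$, we have $st\in T_{ik}$ and*
$$A_{ih}(s)A_{hk}(t)=A_{ik}(st),\qquad A_{ih}(s)\,t=st. \tag{4}$$
*If $s$ and $t$ are nonzero, so is $st$.*

*Proof.* The member $f_{ih}f_{hk}$ has the $ik$-margin $1+A_{ih}(s)A_{hk}(t)$. Differentiating in $t$ at zero gives $A_{ih}(s)T_{hk}\subseteq T_{ik}$. Differentiating next in $s$ gives $T_{ih}T_{hk}\subseteq T_{ik}$. Both inclusions hold for all orders of the three nodes.

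For $u\in T_{ik}$, we thus have $A_{ih}(s)^*u\in T_{hk}$ and $ut^*\in T_{ih}$. Since parameters are orthogonal projections,
$$\langle A_{ih}(s)A_{hk}(t),u\rangle=\langle t,A_{ih}(s)^*u\rangle=\langle A_{ih}(s)t,u\rangle=\langle s,ut^*\rangle=\langle st,u\rangle .$$
This proves (4). If $st=0$, then $f_{ih}f_{hk}$ satisfies both $i\perp k$ and $i\perp k|h$. By (T2), $s=0$ or $t=0$. ∎

**Proposition 1. One, two or four parameters per edge.** *Let $d\ge3$. In a closed, connected, smooth model satisfying (T1) and (T2), the standardized members near independence form a score model, with $E(X_i|Y_k)=\theta_{ik}X_k$. In particular, their dimension is $r\binom d2$ with $r\in\{1,2,4\}$.*

*Proof.* By Lemma 3, the pairs with $T_{ik}\ne0$ form a disjoint union of complete graphs. If a split $(a,b)$ is crossed by no such pair, then $f$ and $f^{a,b}$ have the same parameter, contrary to connectedness. So all $T_{ik}$ are nonzero.

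For nonzero $s\in T_{ih}$, multiplication by $s$ injects $T_{hk}$ into $T_{ik}$. Exchanging the roles of the nodes shows that all these spaces have the same dimension $r$, and that $T_{ik}=sT_{hk}$. Consequently all nonzero elements of $\bigcup_kT_{ik}$ have the same range $V_i$. By taking adjoints, a nonzero element of $T_{ik}$ has kernel $V_k^\perp$.

Let $D$ be the algebra of bounded operators $z$ on $L_1$ that vanish on $V_1^\perp$ and satisfy $zT_{12}\subseteq T_{12}$. For nonzero $s\in T_{12}$, the map $z\mapsto zs$ is injective, so $\dim D\le r$. For $k\ge3$ and nonzero $t\in T_{1k}$, the space $tT_{k1}$ lies in $D$ and has dimension $r$. Hence
$$D=tT_{k1}. \tag{5}$$
This holds for $k=2$ as well, since $T_{21}=t'T_{31}$ for nonzero $t'\in T_{23}$.

By (5), $D$ is closed under adjoints, its elements are Hilbert–Schmidt, and its nonzero elements are injective on $V_1$. By definition it contains the projection onto the closure of $V_1$. So $V_1$ has a finite dimension $q$, and in an orthonormal basis of $V_1$, $D$ is a scalar algebra.

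For $u\in T_{i1}$, the product $u^*u$ is a symmetric element of $D$, hence a multiple of $I$. We may therefore choose $u_i\in T_{i1}$ mapping $V_1$ isometrically onto $V_i$, with $u_1$ the identity on $V_1$. By (5), $u_i^*T_{ik}u_k=D$ for all $i\ne k$.

Let $x_i$ list the images under $u_i$ of the basis of $V_1$. Then $T_{ik}$ consists of the functions $x_i^T\theta_{ik}x_k$ with $\theta_{ik}\in D$, which gives a score model. The second equation in (4) says that $A_{ih}(s)=s$ on $V_h$. This is the stated regression. ∎

## 5 Closed models in four or more variables

In Lemmas 4 to 9, $d\ge4$ and the assumptions of Proposition 1 hold.

**Conditional moments.** A weakly attached variable reveals the conditional mean of the score to which it is attached.

**Lemma 4. Linear regressions and constant variances.** *Equation (2) holds. For $|c|\le d-3$, we have $\operatorname{cov}(X_i|Y_c)=\theta_{ii|c}$. The scores have moments of all orders.*

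*Proof.* Take $l\notin ci$ and $t\in D$. Attach $l$ to a node $j\in ci$ with $\theta_{jl}=\varepsilon t$. Then $\theta_{kl}=\varepsilon\theta_{kj}t$ for $k\in c$. Let $J$ be the derivative of $f_{cl}$ with respect to $(\theta_{kl})_{k\in c}$ at zero, for fixed $\theta_c$. Differentiating the $cl$-margin in $\varepsilon$, in $L^1(\mu)$, gives
$$J(\Theta_{cj}t)=f_c\,E(X_j|Y_c)^Tt\,x_l. \tag{6}$$
Write $\Theta_{ci}=\sum_{j\in c}\Theta_{cj}b_j$ with $b_j\in D$. The linearity of $J$ gives $E(X_i|Y_c)=\sum_jb_j^TX_j$, which is (2).

Now let $|c|\le d-3$ and $\theta_{ii|c}=vI$. Attach $l$ to $i$ with $\varepsilon I$, and put $Z=X_i-\hat X_{i|c}$ and $W=X_l-\varepsilon\hat X_{i|c}$. By (2),
$$E(W|Y_{ci})=\varepsilon Z,\qquad E(Z|Y_{cl})=\kappa W,\qquad \kappa=\frac{\varepsilon v}{1-\varepsilon^2+\varepsilon^2v}. \tag{7}$$
For bounded $g(Y_c)$, computing $E(gZW^T)$ in both ways gives
$$\varepsilon E(gZZ^T)=\kappa E(gWW^T). \tag{8}$$
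As $\varepsilon\to0$, the bounded function $E(g|Y_l)$ tends to $E(g)$ in $\mu_l$-measure. Hence $E(gWW^T)\to E(g)I$, and $E(ZZ^T|Y_c)=vI$.

Finally take $\theta_{ik}=\rho I$ with small $\rho\in(0,1/2)$, and let $M=\max(|X_i|,|X_k|)$. If $M>2t/\rho$, then, for one of the two orders of $i,k$, both $|X_k|>t$ and $|X_i-\rho X_k|>t/2$. Chebyshev's inequality, applied conditionally, gives
$$\Pr(M>2t/\rho)\le8q\,t^{-2}\Pr(M>t).$$
By iteration, the tail of $M$ decreases faster than any power. ∎

The new parameters in (3) are of second order. So for small $\delta$, the set $\max|\theta_{ik}|<\delta$ is preserved by all Markov combinations. The inductions below take place in one such set.

**Weak dependences along one and two paths.** Write $A_{ik}(\rho)$ for $A_{ik}(\rho I)$. The next lemma gives its canonical expansion in the sense of Lancaster (1958).

**Lemma 5. Powers as canonical correlations.** *There are exponents $\lambda_j\ge1$, finitely many below any bound, and orthonormal systems $(e_{ij})_j$ in the spaces $L_i$, such that for all $i\neq k$ and small $\rho>0$,*
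$$A_{ik}(\rho)=\sum_j\rho^{\lambda_j}e_{ij}\otimes e_{kj}. \tag{9}$$
*The $e_{ij}$ with $\lambda_j=1$ span $V_i$.*

*Proof.* Fix a small $\alpha>0$. For much smaller $\rho,\sigma$ and distinct $i,h,k$, equation (4) gives
$$A_{ih}(\rho)A_{hi}(\sigma)=A_{ik}(\alpha)A_{kh}(\rho/\alpha)A_{hi}(\sigma)=A_{ik}(\alpha)A_{ki}(\rho\sigma/\alpha).$$
As $d\ge4$, any two choices of $h$ admit a common $k$. The left side therefore depends only on $i$ and $\rho\sigma$; call it $A_{ii}(\rho\sigma)$. Inserting this definition shows that $A_{ih}(\rho)A_{hk}(\sigma)=A_{ik}(\rho\sigma)$ holds for small arguments also when nodes coincide.

The operators $A_{11}(\rho)$ are compact and nonnegative, and they commute. So they have a common orthonormal eigenbasis. Each eigenvalue is continuous and multiplicative in $\rho$, hence identically zero or a power $\rho^{\lambda_j}$. Let $e_{1j}$ be the eigenfunctions of the second kind.

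For a small fixed $\beta$, put $e_{ij}=\beta^{-\lambda_j}A_{i1}(\beta)e_{1j}$. These functions are orthonormal, and (9) follows from
$$A_{ik}(\rho)=A_{i1}(\beta)A_{11}(\rho/\beta^2)A_{1k}(\beta).$$
The other claims follow from $\sum_j\rho^{2\lambda_j}<\infty$ and $A_{ik}(\rho)/\rho\to x_i^Tx_k$. ∎

Two parallel paths double the parameter of their endpoints, to leading order. This multiplies a term of exponent $\lambda$ by $2^\lambda$, whereas the separate contributions of the two paths give a factor 2. The difference has to come from an interaction of the paths.

For distinct $i,k,h,l$ and bounded $\varphi\in L_i$, this interaction is described by
$$B_\varphi(y_h,y_l)=\int\varphi\,A_{ih}(\rho)A_{il}(\rho)\,d\mu_i ,$$
where the kernels are multiplied pointwise. Define $B_\psi$ for bounded $\psi\in L_k$ in the same way. The $L^2$-norm of such an integral is at most $\|\varphi\|_\infty$ times the product of the $L^2$-norms of the two kernels.

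**Lemma 6. Two parallel paths.** *Let $\lambda>1$. Let $\varphi\in L_i$ and $\psi\in L_k$ be bounded and orthogonal to all $e_{ij}$, respectively $e_{kj}$, with $\lambda_j<\lambda$. Suppose that, as $\rho\to0$,*
$$\rho^{-\lambda}B_\varphi\to b_\varphi\ \text{ and }\ \rho^{-\lambda}B_\psi\to b_\psi\ \text{ in }L^2,\qquad \mu\{|A_{hl}(\rho^2)|>1/2\}=O(\rho^{2\lambda}).$$
*Then*
$$(2^\lambda-2)\sum_{\lambda_j=\lambda}\langle\varphi,e_{ij}\rangle\langle\psi,e_{kj}\rangle=\langle b_\varphi,b_\psi\rangle. \tag{10}$$

*Proof.* Denote the sum by $S$. The chains $f_{hi}f_{il}$ and $f_{hk}f_{kl}$, with $\rho I$ on all four edges, have the same $hl$-margin, with parameter $\rho^2I$. By (3), their Markov combination has
$$\theta_{ik}=\frac{2\rho^2}{1+\rho^2}\,I.$$
In this member, (9) gives $\rho^{-2\lambda}E(\varphi\psi)\to2^\lambda S$.

On the other hand, $E(\varphi\psi)=\int F_\varphi F_\psi/f_{hl}\,d\mu$, where
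$$F_\varphi=\int\varphi f_{ih}f_{il}\,d\mu_i=A_{hi}(\rho)\varphi+A_{li}(\rho)\varphi+B_\varphi .$$
The three terms lie in the orthogonal spaces $L_h$, $L_l$ and $L_h\otimes L_l$. After division by $\rho^\lambda$, each converges in $L^2$. Thus $\rho^{-2\lambda}F_\varphi F_\psi$ converges in $L^1$, and its integral tends to $2S+\langle b_\varphi,b_\psi\rangle$.

It remains to account for the denominator. Let $\Omega=\{|f_{hl}-1|>1/2\}$. Outside $\Omega$, the function $1/f_{hl}$ is bounded, and it tends to 1 in measure. Since $|F_\varphi|\le\|\varphi\|_\infty f_{hl}$, the contribution of $\Omega$ is at most
$$\|\varphi\|_\infty\,\mu(\Omega)^{1/2}\|F_\psi1_\Omega\|_2=O(\rho^\lambda)\,o(\rho^\lambda).$$
Comparing the two limits gives (10). ∎

**Identifying the scores.** The first use of Lemma 6 leaves only two possibilities for each coordinate.

**Lemma 7. Gaussian or binary coordinates.** *There is a reference model, with the same algebra $D$, in which each $X_i$ has the same moments up to order four. Its binary coordinates take the values $\pm1$ in the given model too.*

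*Proof.* Let $\lambda$ be the smaller of 2 and the least exponent above 1, if there is one. Let $\varphi\in L_i$ and $\psi\in L_k$ be bounded and orthogonal to $V_i$ and $V_k$. Such functions are dense in these orthogonal complements, which have finite codimension. We have
$$\rho^{-2}B_\varphi\to x_h^TE(\varphi X_iX_i^T)x_l,$$
and $\mu\{|A_{hl}(\rho^2)|>1/2\}=O(\rho^4)$ by Chebyshev's inequality. So Lemma 6 applies.

If $\lambda<2$, the right side of (10) vanishes. Letting $\varphi$ and $\psi$ approach $e_{ij}$ and $e_{kj}$ with $\lambda_j=\lambda$ gives a contradiction. Hence $\lambda=2$, and with the trace inner product for matrices,
$$2\sum_{\lambda_j=2}\langle\varphi,e_{ij}\rangle\langle\psi,e_{kj}\rangle=\left\langle E(\varphi X_iX_i^T),\,E(\psi X_kX_k^T)\right\rangle. \tag{11}$$
By continuity, this extends to unbounded $\varphi$ and $\psi$.

For a symmetric matrix $M$, put $p_M(x)=x^TMx-\operatorname{tr}M$. Lemma 4 gives $A_{ik}(\rho)p_M(X_k)=\rho^2p_M(X_i)$ for all small $\rho$. By (9), $p_M(X_i)$ is then a combination of the $e_{ij}$ of exponent 2, with coefficients free of $i$. In particular it is orthogonal to $V_i$, so all third moments vanish. Also the operator
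$$CM=E\{p_M(X_i)X_iX_i^T\}$$
on symmetric matrices is self-adjoint and free of $i$. Applied to two such quadratics, (11) says $2C=C^2$.

Thus $P=\mathrm{id}-C/2$ is an orthogonal projection. Its entries are $-1/2$ times the fourth cumulants of $X_i$. The associated form $P(u,v,w,z)$ is therefore symmetric in all four vectors. We claim that the range of $P$ is spanned by matrices $v_jv_j^T$ with orthonormal $v_j$.

First, $w^TP(uu^T)w=P(u,w,u,w)\ge0$. So $P$ preserves nonnegative definiteness. Let $M=M_+-M_-$ be in the range, split into its positive and negative parts. Then
$$\langle PM_+,M_+\rangle=\langle M+PM_-,M_+\rangle\ge\|M_+\|^2,$$
so $M_+$ and $M_-$ are in the range.

If $P\neq0$, choose a nonnegative definite $M$ in the range, of norm one and least rank. For $u$ in its column space, $P(uu^T)$ lies between 0 and a multiple of $M$. It is proportional to $M$, since otherwise subtracting a suitable multiple of it from $M$ would lower the rank. Hence $P(uu^T)=(u^TMu)M$. For $u,w$ in the column space, symmetry now gives
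$$(u^TMu)(w^TMw)=(u^TMw)^2 .$$
So $M=vv^T$. Subtracting from $P$ the projection onto $vv^T$ leaves a projection with a symmetric form, and the claim follows by induction.

For a unit vector $w$, the variance of $(w^TX_i)^2$ is $\langle ww^T,C(ww^T)\rangle$. So $w^TX_i=\pm1$ almost surely exactly when $w$ is one of the $\pm v_j$. The fourth cumulant is $-2\sum_jv_j^{\otimes4}$. This is the value for independent coordinates that are binary in the directions $v_j$ and Gaussian in the others.

Suppose that a binary direction $v$ exists. For $\theta_{ik}=\rho u$ with $|u|=1$, Lemma 4 gives
$$1=E\{(v^TX_i)^2|Y_k\}=\rho^2(v^TuX_k)^2+1-\rho^2 .$$
So $u^Tv$ is a binary direction. There are only finitely many of these, which forces $r=1$.

In the chain $f_{hi}f_{il}$ with $\rho I$ on both edges,
$$\operatorname{var}(v^TX_i|Y_{hl})=1-\frac{\rho^2(v^TX_h+v^TX_l)^2}{(1+\rho^2)^2}.$$
This is not constant, so $d=4$ by Lemma 4. Since $r=1$, we may rotate all scores to make the $v_j$ coordinate vectors. ∎

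**Lemma 8. The distribution of the scores.** *For $|c|\le d-2$, the distribution of $X_i$ given $Y_c$ is that of $X_i$ given $X_c$ in the reference model.*

*Proof.* Say that *degree $n$ agrees for $s$ regressors* if
$$E\{g(X_i)|Y_c\}=E_0\{g(X_i)|X_c\}$$
for all $|c|\le s$, all $i\notin c$, all parameters and all polynomials $g$ of degree at most $n$. By Lemma 4, degree 1 agrees for $d-2$ regressors, and degree 2 agrees for one.

*Step 1. Suppose that degree $n$ agrees for one regressor and that each $X_i$ has the reference moments up to order $2n$. Then degree $n$ agrees for $d-2$ regressors.*

By induction, we may assume this conclusion for $n-1$. Then all moments of total degree at most $2n$ in at most $d-1$ scores have their reference values. To see this, note that a monomial in three or more scores has degree below $n$ in one of them, and a monomial in two scores has degree at most $n$ in one of them. Replace that factor by its regression on the other scores present. This removes one score without raising the total degree, and can be repeated.

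Let $g$ be a monomial of degree $n$, and write
$$E\{g(X_i)|Y_c\}=g_0(X_c)+\Delta,$$
with $g_0$ the reference regression. By the preceding paragraph, $\Delta$ is orthogonal to all polynomials of degree at most $n$ in $X_c$.

Attach a node $k\notin ci$ to $i$ with $\rho I$, where $\rho>0$. By (R1),
$$E\{g(X_k)|Y_c\}=g_1(X_c)+\rho^n\Delta,$$
with $g_1$ the reference regression. Now pass to $f^{ci,ck}$. There,
$$E\{g(X_i)g(X_k)\}=E(g_0g_1)+\rho^nE(\Delta^2).$$
The same operations in the reference model give the same parameters, by (3), and the same equation without its last term. Both other terms have their reference values. Hence $\Delta=0$.

*Step 2. Every degree agrees for one regressor.*

By Lemma 7 and Step 1, degree 2 agrees for two regressors. Let $g$ be a monomial of degree $n\ge3$, and assume that all lower degrees agree for one regressor. Starting from $f_{ik}$, attach $l$ to $i$ with $\sigma I$, where $\sigma>0$. Let $\Delta_i$ and $\Delta_l$ be the deviations of $E\{g(X_i)|Y_k\}$ and $E\{g(X_l)|Y_k\}$ from their reference values.

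For $p=1,2$, factor $g=g'g''$ with $g'$ of degree $p$. Compute $E\{g'(X_i)g''(X_l)|Y_k\}$ by conditioning first on $Y_{ik}$, and then again by conditioning first on $Y_{kl}$. By (R1), the two deviations from the reference value give
$$\sigma^{n-p}\Delta_i=\kappa^p\Delta_l\qquad(p=1,2), \tag{12}$$
with $\kappa$ as in (7) for $\varepsilon=\sigma$. Therefore $\sigma^{n-2}(1-\sigma\kappa)\Delta_i=0$. As $\sigma\kappa<1$, we get $\Delta_i=0$.

Step 2 also gives all moments of a single score, so Step 1 applies for every $n$. A product of Gaussian and two-point distributions is determined by its moments. This proves the lemma. ∎

The second use of Lemma 6 excludes any dependence that bypasses the scores.

**Lemma 9. Sufficiency of the scores.** *For $|a|\le d-1$, the density $f_a$ is a function of the scores alone.*

*Proof.* Let $K_i=\{\varphi\in L_i:E(\varphi|X_i)=0\}$. Bounded functions are dense in $K_i$. By Lemma 8, both $A_{ik}$ and its adjoint map functions of scores to functions of scores. Hence
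$$f_{ik}=G_{ik}+R_{ik},\qquad R_{ik}\in K_i\otimes K_k .$$

Suppose that some $e_{ij}$ is not a function of $X_i$. Among all nodes, choose one such function with the least exponent $\lambda$. Then $\lambda>1$, and by (9), $\|R(\rho)\|_2=O(\rho^\lambda)$ for all pairs.

Choose a bounded $\varphi\in K_i$ that is not orthogonal to this $e_{ij}$. The limit of $\rho^{-\lambda}A_{ki}(\rho)\varphi$ is a nonzero element of $K_k$. Choose a bounded $\psi\in K_k$ that is not orthogonal to this limit. Then the sum in (10) is nonzero.

In $B_\varphi$, the term $\varphi(G_{ih}-1)(G_{il}-1)$ integrates to zero, and the other terms are $O(\rho^{\lambda+1})$. So $b_\varphi=0$, and likewise $b_\psi=0$. By (R2) and Chebyshev's inequality for $R_{hl}$,
$$\mu\{|A_{hl}(\rho^2)|>1/2\}=O(\rho^{4\lambda}).$$
Lemma 6 now gives $2^\lambda=2$, a contradiction. Thus $A_{ik}(\rho)$ is a function of the scores.

Finally let $i\in a$ and $k\notin a$, and fix a small $\rho>0$. Start from the margin on $(a\setminus i)\cup k$ that has the given parameters within $a\setminus i$ and has $\theta_{kj}=\theta_{ij}/\rho$. Attach $i$ to $k$ with $\rho I$ and marginalize over $k$. The result has parameter $\theta_a$, so it is $f_a$. It depends on $y_i$ only through $x_i$, and $i$ was arbitrary. ∎

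**Proposition 2. All closed models of traceable regressions.** *For a connected smooth model of standardized densities in $d\ge4$ variables, the following statements are equivalent near independence.*

*(i) The model is closed and its members are traceable.*

*(ii) The model is closed and its members satisfy (T1) and (T2).*

*(iii) For some reference model, the members are $f_\theta=G_\theta+w_\theta$, with $\theta$ ranging over a neighbourhood of zero. Here all proper margins of $w_\theta$ vanish, and $w_\theta=0$ whenever $\Theta^{-1}$ has a zero block.*

*The reference model is Gaussian unless $d=4$ and $r=1$.*

*Proof.* Clearly (i) implies (ii).

Assume (ii). By Lemmas 8 and 9, $f_\theta$ and $G_\theta$ have the same proper margins. If block $ik$ of $\Theta^{-1}$ vanishes, take $a=N\setminus i$ and $b=N\setminus k$. Then $G_\theta=G_\theta^{a,b}=f_\theta^{a,b}$ is a member with parameter $\theta$. So $w_\theta=0$, which gives (iii).

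Assume (iii). If $a$ or $b$ equals $N$, then $f^{a,b}=f$. Otherwise $f_\theta^{a,b}=G_\theta^{a,b}=G_{\theta'}$. In this distribution, some pair is independent given all other variables, so $w_{\theta'}=0$. Hence the model is closed, and Lemma 1 gives (i). ∎

The term $w_\theta$ cannot be omitted. One may take $w_\theta=\prod_{i<k}|\theta^{ik}|^2\prod_i\chi(x_i)$, where the $\theta^{ik}$ are the blocks of $\Theta^{-1}$ and $\chi$ is odd, bounded and of compact support.

**Corollary 1. Discrete variables.** *Consider a closed, connected, smooth model that satisfies composition and has at least one discrete variable. If $d\ge5$, then members arbitrarily close to independence violate singleton transitivity in a trivariate margin. If $d=4$ and there are no such members, then the reference model consists of independent copies of Example II.*

*Proof.* Apply Proposition 2 to the standardized members. No function of a discrete variable is standard Gaussian. ∎

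## 6 Approximate closure with discrete variables

Discrete score models exist for every $d$, and every score model satisfies (T1) and (T2). Indeed, pairwise independence forces $\theta=0$, while $i\perp k|h$ gives
$$f_{ik}-1=x_i^T\theta_{ih}\theta_{hk}x_k+o(|\theta_{ih}||\theta_{hk}|).$$
So for $d\ge5$ it is closure that fails. We now find the exact order of this failure.

**Definition 3. Defect.** The *defect* at $\theta$ is the largest $L^1$-distance of a Markov combination $f_\theta^{a,b}$ from the model.

**Proposition 3. The best order with $m$ levels.** *Let $d\ge5$ and $m\ge2$. Consider score models on finite sample spaces for which $f_\theta$ is infinitely differentiable in $\theta$.*

*(i) There is such a model with $m$ levels per variable and defect $O(|\theta|^{2m})$.*

*(ii) If the defect is $o(|\theta|^{2m})$, then every variable has more than $m$ levels.*

*Proof.* Let $H_j$ be the monic Hermite polynomials, orthogonal for the standard Gaussian distribution.

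*(i)* Let $\mu_i$ be the $m$-point Gauss–Hermite quadrature rule. This probability measure has the Gaussian moments up to order $2m-1$. Take $x_i=y_i$ and $q=1$. The Gaussian density ratio has the Taylor expansion (Kibble, 1945)
$$G_\theta=\sum_{(n_{ik})}\prod_{i<k}\frac{\theta_{ik}^{n_{ik}}}{n_{ik}!}\prod_iH_{n_i}(x_i),\qquad n_i=\sum_{k\ne i}n_{ik}.$$
Its terms of degree below $2m$ in $\theta$ have degree below $2m$ in each $x_i$. So integrating out the variables outside $a$ with respect to $\mu$ gives $G_{\theta_a}+O(|\theta|^{2m})$. Put
$$f_\theta=1+\sum_{|a|\ge2}Q_aG_{\theta_a}.$$
This is a score model, and $f_a=G_{\theta_a}+O(|\theta|^{2m})$ for every $a$. With $\theta'$ the parameter of the Gaussian Markov combination,
$$f_\theta^{a,b}=G_{\theta'}+O(|\theta|^{2m})=f_{\theta'}+O(|\theta|^{2m}).$$

*(ii)* Write $O_s$ for an infinitely differentiable function of the parameters whose Taylor terms all have degree at least $s$. Reparametrize each edge so that $\theta_{ik}$ is the orthogonal projection of $\operatorname{cov}(X_i,X_k)$ onto $D$. Let $\theta'$ be the corresponding projections for $f_\theta^{a,b}$. The parameter of a nearest member differs from $\theta'$ by at most a constant times the defect. Hence
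$$f_\theta^{a,b}-f_{\theta'}=O_{2m+1}.$$

We first repeat the proof of Lemma 4 with these errors. Each differentiation lowers the order by one. Equation (6) becomes
$$J(\gamma_j(t))=f_c\,E(X_j|Y_c)^Tt\,x_l+O_{2m},$$
where $\gamma_j(t)$ is the derivative of $(\theta'_{kl})_{k\in c}$ in $\varepsilon$ at zero. It is linear in $t$. For $\theta=0$ and $j\in c$, it has $t$ in position $j$ and zeros elsewhere. So we can solve $\gamma_i(I)=\sum_{j\in c}\gamma_j(b_j)$ smoothly for $b_j\in D$, and
$$E(X_i|Y_c)=\sum_{j\in c}b_j^TX_j+O_{2m}.$$
With one regressor, this shows $\operatorname{cov}(X_i,X_k)=\theta_{ik}+O_{2m}$. The normal equations then give (2) with error $O_{2m}$. Therefore (7) and (8) hold with error $O_{2m}$. Differentiating (8) at $\varepsilon=0$ shows that conditional second moments, given at most two variables, have their Gaussian values with error $O_{2m-1}$.

Let $\xi_i$ be the first coordinate of $X_i$. We claim that for $\theta_{ik}=\rho I$ and all ordered pairs,
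$$\Delta_j(\rho):=E\{H_j(\xi_i)|Y_k\}-\rho^jH_j(\xi_k)=O(\rho^{2m+1-j})\qquad(j\le m+1). \tag{13}$$
This has just been shown for $j\le2$. Let $3\le j\le m+1$, and assume it for smaller indices.

Consider the chain $f_{ki}f_{il}$ with parameters $\rho I$ and $\sigma I$. Write $\equiv$ for equality of Taylor series modulo the ideal generated by $\sigma^j$ and the monomials of total degree $2m-1$. For $s<j$, we have $2m+1-s\ge j$. So (13) gives
$$E\{H_s(\xi_l)|Y_i\}\equiv\sigma^sH_s(\xi_i),\qquad E\{H_s(\xi_l)|Y_k\}\equiv(\rho\sigma)^sH_s(\xi_k),\qquad \sigma^{j-2}\Delta_s(\rho)\equiv0 .$$
Put $\Gamma=E\{H_j(\xi_l)|Y_k\}-(\rho\sigma)^jH_j(\xi_k)$. Compute $E\{\xi_i^pH_{j-p}(\xi_l)|Y_k\}$ in the two ways that led to (12), expanding in Hermite polynomials. By the three relations above, all deviations of index below $j$ drop out, leaving
$$\sigma^{j-p}\Delta_j(\rho)\equiv\kappa^p\Gamma\qquad(p=1,2).$$
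Hence $\sigma^{j-2}(1-\sigma\kappa)\Delta_j(\rho)\equiv0$. The coefficient of $\sigma^{j-2}$ gives (13).

Now let $s<j\le m+1$ and $s\le m-1$, and apply (13) to $E\{H_j(\xi_i)H_s(\xi_k)\}$. Conditioning on $Y_k$ shows that it is $O(\rho^{s+1})$. Conditioning on $Y_i$ shows that it is
$$\rho^sE\{H_j(\xi_i)H_s(\xi_i)\}+O(\rho^{s+1}).$$
So $E\{H_j(\xi_i)H_s(\xi_i)\}=0$, as for a Gaussian variable.

The products $H_jH_s$ are monic, and their degrees cover $1,\dots,2m$. Thus $\xi_i$ has the Gaussian moments up to order $2m$. If it took at most $m$ values, some nonzero polynomial of degree at most $m$ would have mean square zero. These moments exclude that. ∎

## 7 Discussion

For a single distribution, traceability is a mild requirement: it holds whenever there are no independences at all. For a smooth model in which edges can be removed, it is restrictive. Parametric constellations of the kind found by Birch (1963) may be rare within a discrete model. From five variables on, however, no closed, connected, smooth model with the composition property avoids them, whatever its number of parameters.

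The two families that Wermuth (2012) names as having the composition property, the Gaussian and certain symmetric binary distributions, thus supply all building blocks in four variables. Each additional level of the discrete variables gains exactly two orders in approximate closure, for every $d\ge5$.

The results have limits. They are local, and they do not cover families for which independence lies on the boundary, such as the totally positive distributions. For $d=3$, we have determined the possible numbers of parameters but have not listed all models. The discrete models in Proposition 3(i) are shown to satisfy (T1) and (T2). We have not shown that they can be chosen with all members traceable.
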